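\documentclass{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{The Oversampling Bound for CUR Matrix Approximation: A Short Proof by Zeroing Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error bound of de~Hoog and Hegland for the CUR approximation of an $m\times n$ matrix from $k$ columns and $r\ge k$ rows chosen by volume sampling. The bound compares the expected squared Frobenius error with that of the best rank-$k$ approximation, through a factor that is affine in $r$ and equals $(k+1)^2$ at $r=k$ and $k+1$ at $r=m$. We append a column of the error to the selected columns, and compare the maximal minors before and after the unsampled rows of the selected columns are set to zero. By the Cauchy--Binet formula, expanding one sum of squares bounds the whole error column, and one count finishes the proof. No Schur complement, block splitting of the error or general position argument is needed.
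\end{abstract}

\begin{keyword}
CUR decomposition \sep volume sampling \sep oversampling \sep Cauchy--Binet formula
\end{keyword}
\end{frontmatter}

\tableofcontents

\section{Introduction}

\subsection{Low-Rank Approximation from Rows and Columns}

A large matrix $M\in\R^{m\times n}$ can often be approximated well from a few of its own rows and columns. Given a set $J$ of $k$ column indices and a set $I$ of $r\ge k$ row indices, the \emph{CUR approximation} considered here is
\[
M\approx CA^+R,\qquad C=M_{:,J},\quad R=M_{I,:},\quad A=M_{I,J},
\]
where $A^+$ is the pseudoinverse of $A$. For $r=k$ this is the skeleton approximation~\cite{GTZ}. With \emph{oversampling}, that is $r>k$, each column of $M$ is fitted by the columns of $C$, using least squares on the rows in $I$. The benchmark is the truncated singular value decomposition. Its squared Frobenius error is $\sum_{i>k}\sigma_i^2$, where $\sigma_1^2\ge\dots\ge\sigma_n^2$ are the eigenvalues of $M^\top M$.

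\subsection{Minors and Volume Sampling}

\emph{Volume sampling} draws $(I,J)$ with probability proportional to $\det(A^\top A)$. Let $s_k(M)$ be the sum of the squares of all $k\times k$ minors of $M$, which is the squared Frobenius norm of its $k$-th compound matrix. The main theorem of de~Hoog and Hegland \cite[Theorem~4 and Corollary~1]{dHH} states that
\begin{equation}\label{eq:main}
\E\,\|M-CA^+R\|_F^2\;\le\;\phi\,\frac{s_{k+1}(M)}{s_k(M)}\;\le\;\phi\sum_{i>k}\sigma_i^2,
\end{equation}
with the interpolation factor
\begin{equation}\label{eq:phi}
\phi=\frac{m-r}{m-k}\,(k+1)^2+\frac{r-k}{m-k}\,(k+1).
\end{equation}
The purpose of this paper is to give a simpler proof. We assume only that $1\le k\le r\le m$, $k<m$ and $\operatorname{rank}M\ge k$. These conditions are needed for the sampling distribution and $\phi$ to be defined.

\subsection{Earlier Work and Existing Proofs}

The two endpoints of \eqref{eq:main} came first. Deshpande, Rademacher, Vempala and Wang~\cite{DRVW} proved the case $r=m$, which is column subset selection. Zamarashkin and Osinsky~\cite{ZO} proved the case $r=k$; see also \cite{CK,EKN}. There each entry of the error is a minor of order $k+1$ divided by $\det A$, so it is enough to count how often each minor occurs. For $r>k$ the entries of the error no longer have this form. We know of two ways past this difficulty.

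The proof in~\cite{dHH} splits the error into the block in the sampled rows and the block in the other rows. A Schur complement identity gives the first block. The second is bounded entry by entry, using a two-term identity for the Gram determinant of $A$ bordered by a row and a column, together with a rank-one update. This leads to differences of Gram determinants on $r+1$ and $r$ rows. The two blocks are then expanded in minors and averaged separately.

The second route passes through linear regression. Extending a result of Derezi\'nski and Warmuth~\cite{DW} for $r=k$, Rhee, Byun and Seo \cite[Theorem~2.2]{RBS} show that least squares on $r$ volume-sampled rows has expected loss at most $1+k(m-r)/(m-k)$ times the optimum. Applying this for fixed $J$, and then averaging over $J$ by~\cite{DRVW}, gives \eqref{eq:main}. Their argument yields a stronger conclusion, a matrix inequality for the covariance of the coefficients. It uses first and second moments at sample size $k$, a coupling of the sizes $k$ and $r$, the law of total covariance, the mean of the sampled residual, and a limit to remove a general position assumption.

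\subsection{Contributions and Outline}

\textbf{Local bound.} Section~\ref{sec:local} contains the new step. Once the unsampled rows of $C$ are set to zero, the normal equations make two matrix products block triangular, with the same determinant. The Cauchy--Binet formula then bounds a whole column of the error, sampled and unsampled rows together. This replaces all the bordered determinant identities of~\cite{dHH}.

\textbf{Global bound.} Section~\ref{sec:global} sums the local bound by counting minors, as in \cite{DRVW,ZO,dHH}. The factor $\phi$ comes from a single count: the number of $r$-sets that miss at most one element of a given $(k+1)$-set.

The first inequality in \eqref{eq:main} is proved in full by Proposition~\ref{prop:local}, Lemma~\ref{lem:zeta} and Theorem~\ref{thm:main}, and the second by Corollary~\ref{cor:sv}. The remarks and the sharpness example in Section~\ref{sec:sharp} are not used in the proof.

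\section{Local error bound for CUR}\label{sec:local}

In this section $I$ and $J$ are fixed. We recall the one tool that is needed and then prove the local bound.

\subsection{The Cauchy--Binet formula}

Write $[p]=\{1,\dots,p\}$, and let $\cS_q(p)$ be the family of $q$-element subsets of $[p]$. For $X,Y\in\R^{p\times q}$, the Cauchy--Binet formula \cite[Section~0.8.7]{HJ} reads
\begin{equation}\label{eq:CB}
\det(Y^\top X)=\sum_{H\in\cS_q(p)}\det(Y_{H,:})\det(X_{H,:}).
\end{equation}

\subsection{Zeroing the unsampled rows}

The error is controlled by the minors of order $k+1$ that use all the selected columns and at most one unsampled row.

\begin{proposition}[Local error bound]\label{prop:local}
For all $I\in\cS_r(m)$ and $J\in\cS_k(n)$,
\begin{equation}\label{eq:local}
\det(A^\top A)\,\|M-CA^+R\|_F^2\;\le
\sum_{\substack{L\in\cS_{k+1}(n)\\ L\supset J}}\;
\sum_{\substack{H\in\cS_{k+1}(m)\\ |H\setminus I|\le1}}\det(M_{H,L})^2 .
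\end{equation}
\end{proposition}

\begin{proof}
We may assume $\det(A^\top A)\ne0$. Then $A^+A=\Id$, so the columns of the error indexed by $J$ vanish. Fix $j\notin J$ and let $u=M_{:,j}-CA^+M_{I,j}$ be column $j$ of the error. Its sampled part $u_I=(\Id-AA^+)M_{I,j}$ satisfies the normal equations $A^\top u_I=0$.

Let $\widetilde C$ be $C$ with the rows outside $I$ set to zero, and put
\[
X=[\,C\;\;u\,],\qquad Y=[\,\widetilde C\;\;u\,].
\]
Then the matrices
\[
Y^\top X=\begin{bmatrix}A^\top A&0\\ u^\top C&\|u\|^2\end{bmatrix},
\qquad
Y^\top Y=\begin{bmatrix}A^\top A&0\\ 0&\|u\|^2\end{bmatrix}
\]
have the same determinant $\delta=\det(A^\top A)\,\|u\|^2$. With $x_H=\det(X_{H,:})$ and $y_H=\det(Y_{H,:})$ for $H\in\cS_{k+1}(m)$, formula \eqref{eq:CB} gives
\[
\sum_H x_Hy_H=\sum_H y_H^2=\delta .
\]
Every row of $Y$ outside $I$ is a multiple of $(0,\dots,0,1)$, so $y_H=0$ unless $|H\setminus I|\le1$. Hence
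\begin{equation}\label{eq:square}
0\;\le\sum_{|H\setminus I|\le1}(x_H-y_H)^2\;=\;\Bigl(\sum_{|H\setminus I|\le1}x_H^2\Bigr)-\delta .
\end{equation}
Finally, $u$ differs from $M_{:,j}$ by a combination of the columns of $C$, so $x_H=\pm\det(M_{H,J\cup\{j\}})$. Summing \eqref{eq:square} over $j\notin J$ gives \eqref{eq:local}. \qed
\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item Equality holds in \eqref{eq:square} if $C=\widetilde C$, since then $X=Y$. It also holds if $u_I=0$, since expansion along the last column then gives $x_H=y_H$ whenever $|H\setminus I|\le1$.
\item The terms of \eqref{eq:local} with $H\subseteq I$ sum exactly to $\det(A^\top A)\,\|R-AA^+R\|_F^2$. Indeed, \eqref{eq:CB} applied to $[\,A\;\;u_I\,]$ gives $\sum_{H\subseteq I}x_H^2=\det(A^\top A)\,\|u_I\|^2$, and all these terms vanish if $A$ is rank deficient.
\end{itemize}

\noindent\textbf{Connection to the literature.}
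For $r=k$ and invertible $A$, \eqref{eq:local} is the identity used in~\cite{ZO}. For $r>k$ it can also be assembled from the estimates inside the proofs of \cite[Theorems~2 and~3]{dHH}. Our contribution is its direct proof through the comparison matrix $Y$.

\section{Main result under volume sampling}\label{sec:global}

We now let $I$ and $J$ be random. Since the weight on the left of \eqref{eq:local} is the sampling weight, it remains only to count minors.

\subsection{Volume sampling and its normalisation}

\begin{definition}[Volume sampling]
The pair $(I,J)\in\cS_r(m)\times\cS_k(n)$ is drawn with probability $\zeta^{-1}\det(M_{I,J}^\top M_{I,J})$, where $\zeta$ is the sum of these determinants over all pairs.
\end{definition}

The value of $\zeta$ is standard \cite{DW,dHH}.

\begin{lemma}[Normalisation]\label{lem:zeta}
We have $\zeta=\binom{m-k}{r-k}\,s_k(M)>0$.
\end{lemma}

\begin{proof}
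By \eqref{eq:CB}, $\det(M_{I,J}^\top M_{I,J})$ is the sum of $\det(M_{K,J})^2$ over the $k$-element sets $K\subseteq I$. Each $K\in\cS_k(m)$ lies in $\binom{m-k}{r-k}$ sets $I$. Positivity follows from $\operatorname{rank}M\ge k$. \qed
\end{proof}

\subsection{Expected error of the CUR approximation}

\begin{theorem}[Interpolation bound of de~Hoog and Hegland]\label{thm:main}
Let $1\le k\le r\le m$ with $k<m$, and let $M\in\R^{m\times n}$ have rank at least $k$. Under volume sampling,
\[
\E\,\|M-CA^+R\|_F^2\le\left(\frac{m-r}{m-k}(k+1)^2+\frac{r-k}{m-k}(k+1)\right)\frac{s_{k+1}(M)}{s_k(M)} .
\]
\end{theorem}

\begin{proof}
Sum \eqref{eq:local} over all $(I,J)$. The left side becomes $\zeta\,\E\,\|M-CA^+R\|_F^2$. On the right, a given term $\det(M_{H,L})^2$ occurs for the $k+1$ sets $J\subset L$, and for the sets $I$ that miss exactly one element of $H$ or none. The number of these sets $I$ is
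\[
(k+1)\binom{m-k-1}{r-k}+\binom{m-k-1}{r-k-1}
=\binom{m-k}{r-k}\frac{(k+1)(m-r)+(r-k)}{m-k},
\]
where binomial coefficients out of range are zero. The right side therefore sums to $\binom{m-k}{r-k}\,\phi\,s_{k+1}(M)$, with $\phi$ as in \eqref{eq:phi}. Divide by $\zeta$ and use Lemma~\ref{lem:zeta}. \qed
\end{proof}

The passage to singular values is the usual one from~\cite{DRVW}. Let $e_q$ denote the $q$-th elementary symmetric polynomial in $\sigma_1^2,\dots,\sigma_n^2$.

\begin{corollary}[Bound by singular values]\label{cor:sv}
Under the same assumptions,
\[
\E\,\|M-CA^+R\|_F^2\le\phi\,\frac{e_{k+1}}{e_k}\le\phi\sum_{i=k+1}^n\sigma_i^2 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:CB}, $s_q(M)$ is the sum of the principal $q\times q$ minors of $M^\top M$. This is the coefficient of $t^q$ in $\det(\Id+tM^\top M)=\prod_i(1+t\sigma_i^2)$, so $s_q(M)=e_q$. In each monomial of $e_{k+1}$ the largest index exceeds $k$. Splitting off that factor gives $e_{k+1}\le e_k\sum_{i>k}\sigma_i^2$. \qed
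\end{proof}

\noindent\textbf{Remark (The two blocks).}
The separate estimates \cite[Theorems~2 and~3]{dHH} also follow. By the second remark after Proposition~\ref{prop:local}, the sets $I\supseteq H$ in the count account exactly for the error in the sampled rows. Its expected square is therefore $\frac{r-k}{m-k}(k+1)\,e_{k+1}/e_k$. This leaves at most $\frac{m-r}{m-k}(k+1)^2\,e_{k+1}/e_k$ for the other rows.

\medskip
\noindent\textbf{Remark (Positive definite matrices).}
A remark after \cite[Theorem~4]{dHH} asserts that the bound is an equality for symmetric positive definite $M$. This does not hold in general. For the $m\times m$ identity, every pair of positive probability has squared error $m-k$. The bound is $\phi\,(m-k)/(k+1)$, which is larger when $r<m$.

\subsection{Sharpness of the interpolation factor}\label{sec:sharp}

For volume sampling, the factor $\phi$ cannot be lowered for any $r$ when $n>k$. To see this we pad a small core with zeros, as Rhee, Byun and Seo do for regression \cite[Section~2]{RBS}. For $0<\varepsilon<1$, let
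\[
M=\begin{bmatrix}G&0\\0&0\end{bmatrix},\qquad
G=\Id-\frac{1-\varepsilon}{k+1}\,\mathbf 1\mathbf 1^\top\in\R^{(k+1)\times(k+1)},
\]
where $\mathbf 1$ is the vector of ones. The singular values of $G$ are $1,\dots,1,\varepsilon$. Its inverse $\Id+\frac{1/\varepsilon-1}{k+1}\mathbf 1\mathbf 1^\top$ has no zero entry, so all $k\times k$ minors of $G$ are nonzero.

Both sides of \eqref{eq:local} vanish unless $J\subset[k+1]$ and $I$ misses at most one element of $[k+1]$. In that case $A$ has rank $k$. If $I$ misses none, then $C=\widetilde C$. If $I$ misses one, then $R$ has only $k$ nonzero rows, so $AA^+R=R$ and $u_I=0$ for every column. By the first remark after Proposition~\ref{prop:local}, \eqref{eq:local} is thus an equality for every pair $(I,J)$. Hence Theorem~\ref{thm:main} holds with equality, and
\[
\E\,\|M-CA^+R\|_F^2=\frac{\phi\,\varepsilon^2}{1+k\varepsilon^2},
\qquad\text{while}\qquad \sum_{i>k}\sigma_i^2=\varepsilon^2 .
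\]
The ratio tends to $\phi$ as $\varepsilon\to0$.

\end{document}
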